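# When are symmetric graphical models difficult to learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Montanari showed that correlation thresholding and $\ell_1$-regularized logistic regression fail on some Ising models of degree $\Delta$ once the coupling $\theta$ exceeds a constant times $1/\Delta$. We determine how far such failures extend to symmetric (arc-transitive) graphs. For large $\Delta$, both algorithms, suitably tuned, learn every symmetric graph at every coupling outside a window $\theta\Delta=1+o(1)$, however strong the long-range order. The window cannot be removed: we construct symmetric graphs on which both algorithms fail, for every tuning and sample size, on an interval around the critical point. We also compute the worst-case margin between edge and non-edge correlations to leading order.

## 1 Introduction and main results

Let $G=(V=[p],E)$ be a simple graph and let $\theta>0$. The ferromagnetic Ising model on $G$ is
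$$\mu_{G,\theta}(x)=\frac1{Z_{G,\theta}}\prod_{(i,j)\in E}e^{\theta x_ix_j},\qquad x\in\{\pm1\}^V .$$
An algorithm $\mathsf{Alg}$ receives $n$ independent samples and must output $G$. As in [1], $n_{\mathsf{Alg}}(G,\theta)$ is the least $n$ for which it succeeds with probability at least $1-\delta$.

Bento and Montanari proved two impossibility results for graphs of maximum degree $\Delta$ and $\theta>K/\Delta$. Thresholding can fail for every threshold [1, Theorem 1.2]. Regularized logistic regression can fail for every "reasonable", and in particular vanishing, regularization [1, Theorem 1.6]. They attributed this to long-range correlations, and suggested that the failure is tied to the phase transition without being located at it.

Other efficient algorithms are now known to learn all bounded-degree graphs at all temperatures [3, 4], as does logistic regression followed by thresholding of its coefficients [5]. This leaves open what defeats the two original algorithms. Long-range order is one candidate. Inhomogeneity is another, since a non-edge in a strongly ordered region can be more correlated than an edge elsewhere.

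To separate the two, we study graphs in which all edges look alike. A finite connected graph is *symmetric* if its automorphisms act transitively on ordered pairs of adjacent vertices. Let $\mathcal S_\Delta$ be the set of non-complete symmetric graphs of degree $\Delta$. Examples include tori with equal sides, hypercubes, Johnson graphs, Paley graphs, and graphs of arbitrarily large girth. We assume nothing about girth, expansion, or the size of $p$ relative to $\Delta$.

Our conclusion is that *on symmetric graphs of large degree, the tuned algorithms can fail near the critical point, and nowhere else.*

### 1.1 The thresholding algorithm

The algorithm $\mathsf{Thr}(\tau)$ outputs the pairs whose empirical correlation $\widehat C_{ij}$ is at least $\tau$. With $C_{ij}=\mathbb E\,x_ix_j$, its performance is governed by the *margin*
$$\Gamma(G,\theta)=\min_{(i,j)\in E}C_{ij}-\max_{(i,j)\notin E,\ i\ne j}C_{ij}.$$
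If $\Gamma>0$ and $\tau$ lies midway between these two terms, Hoeffding's inequality gives
$$n_{\mathsf{Thr}(\tau)}(G,\theta)\le\big\lceil 8\,\Gamma^{-2}\log(p^2/\delta)\big\rceil .$$
This $\tau$ depends on $G$. On regular graphs, the same bound holds for the rule that joins each vertex to its $\Delta$ most correlated partners.

**Theorem 1.** *For every $\epsilon>0$ there exist $\Delta_0$ and $c>0$ such that, if $\Delta\ge\Delta_0$, $G\in\mathcal S_\Delta$ and $|\theta\Delta-1|\ge\epsilon$, then*
$$\Gamma(G,\theta)\ge c\,\theta\, e^{-4\theta\Delta}.$$

There is no upper restriction on $\theta$. For fixed $\theta\Delta\neq1$, thresholding needs $O(\Delta^2\log(p/\delta))$ samples, and the worst-case margin can be computed. For $\beta>0$, let $m$ be the largest solution of $m=\tanh(\beta m)$, and put $v=1-m^2$.

**Theorem 2.** *For every $\beta>0$ with $\beta\ne1$, as $\Delta\to\infty$,*
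$$\inf_{G\in\mathcal S_\Delta}\Delta\,\Gamma(G,\beta/\Delta)\ \ge\ \beta v^2(1-\beta v)+o(1),$$
*with equality along even $\Delta$.*

For $\beta<1$ we have $v=1$. For $\beta>1$, the number $\beta v$ is the slope of the strictly concave map $y\mapsto\tanh\beta y$ at its positive fixed point, so $\beta v<1$. The limiting margin is therefore positive in both phases. It behaves like $1-\beta$ just below the transition and like $2(\beta-1)$ just above it.

The closest earlier work is [2], the long version of [1]. It shows that thresholding works at all temperatures on trees, and observes the same for large random regular graphs using local weak convergence. On $\mathbb Z^d$, monotonicity of correlations follows from reflection [7]. Neither tool is available for a general symmetric graph. A loss of reconstructability near criticality is also reported in [8], for sparse locally tree-like networks.

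### 1.2 Regularized logistic regression

Write $\partial r$ for the neighborhood of $r$ and $\widehat{\mathbb E}$ for the sample average. For each vertex $r$, the algorithm $\mathsf{Rlr}(\lambda)$ of [6] minimizes $L(w)+\lambda\|w\|_1$ over $w\in\mathbb R^{V\setminus r}$, where
$$L(w)=\widehat{\mathbb E}\big[\log(2\cosh\langle w,x\rangle)-x_r\langle w,x\rangle\big].$$
It *succeeds* if, for every $r$, its output is positive on $\partial r$ and zero elsewhere. This is the criterion used in [6] and in the proof of [1, Lemma 3.1].

**Theorem 3.** *Under the hypotheses of Theorem 1, there is $\lambda=\lambda(G,\theta)>0$ such that*
$$n_{\mathsf{Rlr}(\lambda)}(G,\theta)\le K(\theta,\Delta)\log(p/\delta).$$

This $\lambda$ does not vanish with $n$. Thus, away from $\theta\Delta=1$, no symmetric graph of large degree can witness [1, Theorem 1.6] once the restriction on $\lambda$ is dropped.

### 1.3 Failure at the critical point

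The *double* $H^{(2)}$ of a graph $H$ has vertex set $V(H)\times\{1,2\}$, with $(u,a)$ adjacent to $(u',a')$ whenever $u$ is adjacent to $u'$. If $H\in\mathcal S_k$, then $H^{(2)}\in\mathcal S_{2k}$. The vertices $(u,1)$ and $(u,2)$ are *twins*, meaning that they have the same neighbors. For $\Delta=2k$, let $\theta_c(\Delta)$ be the critical coupling of the double of the infinite $k$-regular tree.

**Theorem 4.** *For every even $\Delta=2k\ge6$ there is $\eta>0$ with the following property. Let $\delta>0$, let $H\in\mathcal S_k$ have sufficiently large girth, and let $G=H^{(2)}$. If $|\theta-\theta_c(\Delta)|\le\eta$, then $\Gamma(G,\theta)<0$, and for every $n\ge1$,*
$$\mathbb P\{\mathsf{Thr}(\tau)\text{ succeeds for some }\tau\}+\mathbb P\{\mathsf{Rlr}(\lambda)\text{ succeeds for some }\lambda\ge0\}\le\delta .$$

The tuning parameters here may be chosen after seeing the data. Theorems 1 and 4 together imply $\Delta\theta_c(\Delta)\to1$. For large $\Delta$, the same graph is therefore learned at high temperature, missed on an interval containing $\theta_c$, and learned again at low temperature.

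The use of twins comes from [2], where $\mathsf{Rlr}$ is shown to fail for all $\lambda$ on the irregular graph $K_{2,\Delta}$ at large $\theta$. In our example the degrees are equal, and failure is forced by the divergence of the susceptibility. We do not determine the exact width of the window, and our $\Delta_0$ is not explicit.

## 2 Two examples

Neither hypothesis on the graph in Theorem 1 can be omitted. Write
$$h_i=\theta\sum_{j\in\partial i}x_j,\qquad t_i=\tanh h_i=\mathbb E[x_i\mid x_{V\setminus i}].$$
Distinct non-adjacent vertices satisfy $C_{ik}=\mathbb E\,t_it_k$. On a vertex-transitive graph this is at most
$$C_*:=\mathbb E\,t_i^2,$$
with equality for twins. On a symmetric graph, $C_e$ denotes the common correlation of the edges.

**Vertex-transitivity is not enough.** Take two copies of $K_{\Delta-1,\Delta-1}$ and join each vertex to its counterpart. Let $\theta=\beta/\Delta$ with $\beta>1$ fixed, and let $(i,j)$ be a joining edge. By (1) below, $C_{ij}=\mathbb E\,t_it_j+O(\theta)$. Reversing all spins of one copy changes probabilities by a factor at most $e^{4\beta}$, and turns $t_it_j$ into $-t_it_j+O(\theta)$. Hence $C_{ij}\le\tanh(2\beta)\,C_*+O(\theta)$.

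Two vertices on the same side of one copy have correlation $C_*+O(\theta)$. This is at least $m^2-o(1)$, by Griffiths' inequality and Lemma 6 applied to $K_{\Delta-1,\Delta-1}$. So $\Gamma\le-(1-\tanh2\beta)m^2+o(1)$ for every $\beta>1$.

**Large degree is needed.** The double of a long cycle belongs to $\mathcal S_4$. The averages $\sigma\in\{-1,0,1\}$ of twin spins have transfer matrix $\sqrt{n_\sigma n_{\sigma'}}\,e^{4\theta\sigma\sigma'}$, where $n_0=2$ and $n_{\pm1}=1$. Define $z\in(0,1)$ by $z^{-1}-z=\cosh4\theta-1$. The top eigenvalue is $2+2/z$, with eigenvector $(2^{-1/2},z,2^{-1/2})$. As the length of the cycle grows,
$$C_*\to\frac{1-z^2}{1+z^2},\qquad C_e\to\frac{z\sinh4\theta}{(1+z)(1+z^2)} .$$
The first limit exceeds the second exactly when $z^2+2z<1$, that is, when $\cosh4\theta>3$. In degree four, thresholding can therefore fail at arbitrarily low temperature.

## 3 Proofs

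Put $\xi_i=x_i-t_i$ and $\nabla_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Conditioning on $x_{V\setminus j}$ gives
$$\mathbb E[\xi_jf]=\mathbb E[(1-t_j^2)\nabla_jf].\tag{1}$$
Note that $0\le\nabla_jt_i\le\theta$, and $\nabla_jt_i=0$ unless $j\in\partial i$. From now on $G\in\mathcal S_\Delta$. For an edge $(i,j)$ we have $C_e=\mathbb E\,t_i\xi_j+\mathbb E\,t_it_j$, so
$$\Gamma\ \ge\ C_e-C_*=\mathbb E[(1-t_j^2)\nabla_jt_i]-\tfrac12\mathbb E(t_i-t_j)^2,\tag{2}$$
with equality if $G$ has twins.

Let $Y_i=\sum_{j\in\partial i}\xi_j$. For $j\in\partial i$ we have $1-\theta\Delta\le\nabla_jY_i\le1$. The definitions and (1) give
$$h_i=\theta\sum_{j\in\partial i}t_j+\theta Y_i,\qquad \mathbb E\,Y_i^2\le\Delta\,\mathbb E(1-t_i^2).\tag{3}$$

We use the random-cluster representation [11]. A set $\omega\subseteq E$ of open edges is drawn with probability proportional to $(e^{2\theta}-1)^{|\omega|}2^{\#\text{clusters}}$. Giving each cluster an independent uniform sign produces $\mu_{G,\theta}$. Given all other edges, an edge is open with probability between $\tanh\theta$ and $1-e^{-2\theta}$.

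Whenever $\Delta\to\infty$, the graphs $G\in\mathcal S_\Delta$ form an arbitrary sequence. A quantity is *negligible* if it is $O(\Delta^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A ball $\mathsf B(o,\ell)$ of fixed radius has polynomially many vertices in $\Delta$, so we may take union bounds over it. A vertex set is *$\rho$-dense at $i$* if it contains at least $\rho\Delta$ neighbors of $i$.

### 3.1 Proofs of Theorems 1 and 2

The positive term in (2) is at most $\theta$. We must therefore exclude even rare domain walls, across which $t_i$ and $t_j$ have opposite signs. The next two lemmas, proved in Section 3.4, do this.

**Lemma 5.** *Let $\Delta\to\infty$ and $\theta\Delta\to\beta\in(1,\infty)$. Fix $\rho<m$ and an edge $(i,j)$. W.o.p. some cluster of $\omega$ is $\rho$-dense at both $i$ and $j$.*

**Lemma 6.** *Let $\Delta\to\infty$ and $\theta\Delta\to\beta\in(0,\infty)$. Fix $\eta>0$ and an edge $(i,j)$. W.o.p. there is $s\in\{\pm1\}$ with $|h_i-s\beta m|\le\eta$ and $|h_j-s\beta m|\le\eta$.*

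*Proof of Theorem 2.* We allow $\theta\Delta\to\beta\neq1$. Since $\operatorname{sech}^2(\beta m)=v$, Lemma 6 gives
$$1-C_*\to v,\qquad \Delta\,\mathbb E[(1-t_j^2)\nabla_jt_i]\to\beta v^2.\tag{4}$$

Let $P$ be the adjacency matrix divided by $\Delta$, so that $h=\theta\Delta\,Px$. For random vectors define the positive semidefinite form
$$\mathcal D(f,g)=p^{-1}\mathbb E\langle f,(I-P)g\rangle,\qquad \mathcal D(f)=\mathcal D(f,f).$$
If the law of $f$ is invariant under automorphisms, then $\mathcal D(f)=\frac12\mathbb E(f_i-f_j)^2$. We need to compute $\mathcal D(t)$.

Let $z=t-vh$. On the event of Lemma 6, $|z_i-z_j|\le\eta|h_i-h_j|$, because $\operatorname{sech}^2$ is $1$-Lipschitz. Hence, for every fixed $\eta>0$,
$$\mathcal D(z)\le\eta^2(\theta\Delta)^2\,\mathcal D(Px)+O(\Delta^{-2}).\tag{5}$$

Put $b=\theta\Delta v$, which tends to $\beta v<1$, and let $N=P^2(I-P)(I-bP)^{-1}$. By (1), $\mathbb E\,\xi x^{\mathsf T}=(1-C_*)I$. Take the inner product of $\xi=(I-bP)x-z$ with $Nx$, and then expectations:
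$$(1-C_*)\frac{\operatorname{tr}N}{p}=\mathcal D(Px)-\mathcal D\big(z,\ P(I-bP)^{-1}Px\big).\tag{6}$$
The matrix $P(I-bP)^{-1}$ commutes with $I-P$ and has norm at most $(1-b)^{-1}$. So the last term is at most $(1-b)^{-1}\sqrt{\mathcal D(z)\mathcal D(Px)}$ in absolute value.

Let $y_1,\dots,y_p\in[-1,1]$ be the eigenvalues of $P$. The measure $\nu=(\Delta/p)\sum_a y_a^2\,\delta_{y_a}$ has mass one, since $\operatorname{tr}P^2=p/\Delta$. Its mean is nonnegative, since $\operatorname{tr}P^3\ge0$. The function $(1-y)/(1-by)$ is nonnegative, concave and decreasing on $[-1,1]$. By Jensen's inequality,
$$J_G:=\frac{\Delta\operatorname{tr}N}{p}=\int\frac{1-y}{1-by}\,\nu(dy)\in[0,1].$$

Equations (5) and (6), with $\eta$ small, first give $\mathcal D(Px)=O(1/\Delta)$. Since $\eta$ is arbitrary, they then give $\mathcal D(z)=o(1/\Delta)$ and $\Delta\mathcal D(Px)=vJ_G+o(1)$. As $t=bPx+z$, we obtain $\Delta\mathcal D(t)=\beta^2v^3J_G+o(1)$. With (2) and (4), this yields
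$$\Delta\Gamma\ \ge\ \Delta(C_e-C_*)=\beta v^2(1-\beta vJ_G)+o(1).\tag{7}$$
The lower bound follows from $J_G\le1$.

For equality, let $G=H^{(2)}$ with $H\in\mathcal S_k$ of girth at least five. Such $H$ are constructed in Section 3.3. The graph $G$ has twins, so $\Gamma=C_e-C_*$. Counting closed walks of length four gives $\int y^2\,\nu(dy)=(2k-1)/k^2\to0$, and so $J_G\to1$. ∎

*Proof of Theorem 1.* First, $\theta\Delta\,C_e=\mathbb E\,t_ih_i\ge C_*$. For $\theta\Delta\le1-\epsilon$ this gives
$$\Gamma\ge\epsilon C_e\ge\epsilon\tanh\theta\ge\epsilon\theta/2.$$

For $\theta\Delta\ge1+\epsilon$, it suffices to show that $\liminf\Gamma/(\theta e^{-4\theta\Delta})>0$ along every sequence with $\Delta\to\infty$ on which $\theta\Delta$ has a limit in $[1+\epsilon,\infty]$. Finite limits are covered by (7). Assume therefore that $B:=\theta\Delta\to\infty$.

Replace each edge by $\lfloor B/2\rfloor$ parallel edges of coupling $2/\Delta$, and one more carrying the remaining coupling. The union of the layers in this random-cluster model has the law of $\omega$. Given the other layers, each layer is a random-cluster model with some vertices identified. It therefore dominates the model without identifications [11]. Thus $\omega$ dominates the union of $\lfloor B/2\rfloor$ independent random-cluster configurations of coupling $2/\Delta$.

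At $\beta=2$ we have $m>7/8$. By Lemma 5, some cluster of $\omega$ is $7/8$-dense at both ends of the edge $(i,j)$, except with probability at most
$$\Delta^{-\lfloor B/2\rfloor}\le\Delta^{-1}e^{-5B}.$$
On this event $h_i$ and $h_j$ have the same sign and modulus at least $3B/4$. In that range $\operatorname{sech}^2\le4e^{-3B/2}$. In particular $\mathbb E(1-t_i^2)\le5e^{-3B/2}$.

Let $d=\|t_i-t_j\|_{L^2}$, which is the same for all edges. By (3),
$$\|h_i-Bt_i\|_{L^2}\le Bd+\theta\sqrt{5\Delta}\,e^{-3B/4},$$
and likewise for $j$. Therefore
$$d\le4e^{-3B/2}\Big(3Bd+2\theta\sqrt{5\Delta}\,e^{-3B/4}\Big)+2\Delta^{-1/2}e^{-5B/2},$$
which gives $d^2=O(\theta Be^{-9B/2})$.

All fields lie in $[-B,B]$, so the positive term in (2) is at least $\theta\operatorname{sech}^4B\ge\theta e^{-4B}$. Hence $\Gamma\ge(1-o(1))\,\theta e^{-4B}$. ∎

### 3.2 Proof of Theorem 3

Fix $r$, and put $S=\partial r$, $a=\Gamma/(8\Delta)$ and $\bar w=a\mathbf 1_S$. Define
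$$\lambda=\mathbb E[(x_r-\tanh\langle\bar w,x\rangle)x_j],\qquad j\in S.$$
By symmetry this does not depend on $r$ or $j$. Since all correlations are nonnegative, $\lambda\ge C_e-\Gamma/8>0$.

Consider $F(w)=L(w)+\lambda\sum_{j\in S}w_j$ on $\mathbb R^S$. Its gradient at $\bar w$ has mean zero. With $O(\eta^{-2}\log(p/\delta))$ samples, Hoeffding's inequality shows that, with probability at least $1-\delta$, we have $\|\nabla F(\bar w)\|_\infty\le\eta$ for all $r$ and $|\widehat C_{ij}-C_{ij}|\le\eta$ for all $i,j$.

For $y\in\mathbb R^S$, condition on all spins except the one with the largest coefficient. This gives $\mathbb E\langle y,x_S\rangle^2\ge\gamma\|y\|_2^2$, where $\gamma=1/(\Delta\cosh^2\theta\Delta)$. On the ball $\|w-\bar w\|_2\le a/2$ we have $|\langle w,x\rangle|\le\Gamma/4\le1/4$. The Hessian of $F$ there is thus at least $\frac12(\gamma-\Delta\eta)I$.

Choose $\eta$ small in terms of $\gamma$, $\Delta$ and the lower bound on $\Gamma$ in Theorem 1. Then $F$ has a unique minimizer $\hat w$, which lies in this ball and so has positive entries. For $i\notin S\cup\{r\}$,
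$$|\partial_iL(\hat w)|\le|\widehat C_{ri}|+\Gamma/4\le C_e-\tfrac34\Gamma+\eta<\lambda .$$
Hence $\hat w$, extended by zero, satisfies the optimality conditions of $\mathsf{Rlr}(\lambda)$. The strict inequality forces every minimizer to vanish outside $S$, and strict convexity on $\mathbb R^S$ gives uniqueness. ∎

### 3.3 Proof of Theorem 4

Graphs $H\in\mathcal S_k$ of arbitrarily large girth exist by a standard construction. The residually finite group $\mathbb Z_2*\mathbb Z_k$ acts regularly on the directed edges of the $k$-regular tree. Take the quotient by a finite-index normal subgroup that contains none of the finitely many nontrivial elements moving a base vertex by at most a given distance.

The doubled tree is a Cayley graph of $(\mathbb Z_2*\dots*\mathbb Z_2)\times\mathbb Z_2$, and is nonamenable for $k\ge3$. We use two published facts:

- On a nonamenable Cayley graph, the Ising model has a unique Gibbs measure at the critical point [9, Theorem 1.1].
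- On an infinite transitive graph, the plus state at the critical point satisfies $\sum_jC_{oj}=\infty$ [10, Proposition 2.2].

**The margin is negative.** Work first under the critical measure on the doubled tree. Let $\sigma_u=(x_{u,1}+x_{u,2})/2$ and $\rho=\mathbb E\sigma_u^2$. The measure is the limit of measures with free boundary conditions, so $\sigma$ is an invariant tree-indexed Markov chain.

For adjacent $u,u'$, the function $\mathbb E[\sigma_{u'}\mid\sigma_u]$ is odd on $\{-1,0,1\}$. It therefore equals $\kappa\sigma_u$ for some $\kappa\in[0,1]$. Spins over tree vertices at distance $\ell\ge1$ then have correlation $\rho\kappa^\ell$. Divergence of $\sum_jC_{oj}$ forces $(k-1)\kappa\ge1$.

For $M=\sum_{j\in\partial i}x_j$, we have
$$C_e=\rho\kappa,\qquad \mathbb E\,t_iM=2k\rho\kappa,\qquad \mathbb E M^2=4k\rho\,(1+(k-1)\kappa^2).$$
Since $t_i=\tanh\theta M$ is not proportional to $M$, the Cauchy–Schwarz inequality is strict:
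$$C_*>\frac{(\mathbb E\,t_iM)^2}{\mathbb EM^2}=C_e\,\frac{k\kappa}{1+(k-1)\kappa^2}\ge C_e.$$
The last step uses $k\kappa-1-(k-1)\kappa^2=(1-\kappa)((k-1)\kappa-1)\ge0$.

If the girth of $H$ diverges and $\theta\to\theta_c$, every local limit of $\mu_{G,\theta}$ is a Gibbs measure at $\theta_c$, and hence equals the measure above. Consequently there are $\eta,c_0>0$ such that
$$-\Gamma=C_*-C_e\ge c_0\qquad\text{for }|\theta-\theta_c|\le\eta\text{ and all large girths.}\tag{8}$$

Now take any sequence $(G,\theta,n)$ with diverging girth and $\theta$ in this interval. It suffices to show that both success probabilities tend to zero along a subsequence. We may assume that $n$ is bounded or tends to infinity. Write $r'$ for the twin of $r$, and choose a diverging number of vertices $r$ whose *blocks* $\{r,r'\}\cup\partial r$ are disjoint.

**Bounded $n$.** Consider the event that, in every sample, $x_r=x_{r'}=1$ and $x_j=-1$ for all $j\in\partial r$. Its probability is bounded below given all spins outside the block. With probability tending to one it therefore occurs for some chosen $r$. Then $\widehat C_{rr'}>\widehat C_{rj}$, so thresholding fails. Also $\mathsf{Rlr}$ fails, because a vector with the correct signs has a larger objective than $0$.

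**Diverging $n$.** Thresholding fails by (8) and Hoeffding's inequality. For $\mathsf{Rlr}$, fix $q$ of the chosen vertices. Pass to a subsequence along which $\theta$ and the joint law of their blocks converge. The limit law is strictly positive. We may also assume that its marginal on each block is invariant under a group permuting $\partial r$ transitively.

Fix one such $r$, let $S=\partial r$, and let $w^0$ minimize $L$ on $\mathbb R^S$ without penalty. This is a correctly specified logistic regression in fixed dimension. Thus $w^0$ exists with probability tending to one, and $w^0-\theta\mathbf 1\to0$ in probability. The usual first-order expansion gives
$$U_r:=\widehat{\mathbb E}[(x_r-\tanh\langle w^0,x\rangle)x_{r'}]=\widehat{\mathbb E}[\xi_r\varphi_r]+o_{\mathbb P}(n^{-1/2}),$$
where $\varphi_r$ is $x_{r'}$ minus a deterministic linear function of $x_S$.

The variables $\xi_r\varphi_r$ have variances bounded below. By (1) they are centered and, since the blocks are disjoint, uncorrelated. By the central limit theorem, the probability that all $q$ variables $U_r$ are nonpositive tends to $2^{-q}$. As $q$ is arbitrary, it remains to show that, with probability tending to one, success at $r$ for any $\lambda$ implies $U_r\le0$.

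Let $w$ be a minimizer with the correct signs. Write
$$\tanh\langle w^0,x\rangle-\tanh\langle w,x\rangle=\psi(x)\,\langle w^0-w,x\rangle,$$
where $\psi>0$ is the divided difference of $\tanh$, and put $Q=\widehat{\mathbb E}[\psi\,x_Sx_S^{\mathsf T}]$. Optimality on $S$ reads $Q(w^0-w)=\lambda\mathbf 1$. Optimality at $r'$ then gives
$$U_r+\lambda\Lambda\le\lambda,\qquad \Lambda:=\widehat{\mathbb E}[\psi\,x_{r'}x_S^{\mathsf T}]\,Q^{-1}\mathbf 1 .$$
So it is enough to prove $\Lambda>1$, uniformly over such pairs $(w,\lambda)$.

Comparing objective values gives $\|w\|_1\le\|w^0\|_1$, and optimality gives $\lambda\le2$. By compactness, we need only check $\Lambda>1$ under the limit law, with $w^0=\theta\mathbf 1$ and $w\ge0$ solving the equations on $S$. Strict convexity and symmetry force $w=a\mathbf 1$ with $0\le a\le\theta$. With $M=\sum_{j\in S}x_j$ and $t=\tanh\theta M$, we get
$$\Lambda=\frac{\mathbb E[\psi Mt]}{\mathbb E[\psi M^2/\Delta]},\qquad \psi M=t\,g(|M|),\qquad g(y)=\frac{1}{\theta-a}\Big(1-\frac{\tanh ay}{\tanh\theta y}\Big),$$
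where $g$ is defined by continuity at $a=\theta$.

The function $g$ is positive and nonincreasing on $(0,\infty)$. Indeed, for $0<a<\theta$ the ratio of hyperbolic tangents has logarithmic derivative $2a/\sinh(2ay)-2\theta/\sinh(2\theta y)>0$. By (8) and concavity of $\tanh$, there is $M_0>0$ such that $t(t-M/\Delta)$ is nonnegative for $|M|\le M_0$ and nonpositive for $|M|\ge M_0$. Hence
$$\mathbb E[\psi M(t-M/\Delta)]\ge g(M_0)\,\mathbb E[t(t-M/\Delta)]\ge g(M_0)\,c_0>0 .$$
This is $\Lambda>1$. ∎

### 3.4 Proofs of auxiliary lemmas

We begin with an isoperimetric bound, obtained by the averaging argument of [13]. Let $\partial_ES$ be the set of edges leaving $S$.

**Lemma 7.** *For $G\in\mathcal S_\Delta$ and $S\subseteq V$, we have $|\partial_ES|\ge\frac{\Delta}{14}\min\{|S|,|V\setminus S|,\Delta\}$.*

*Proof.* Assume $1\le|S|\le p/2$, and let $\ell=3\lceil2|S|/\Delta\rceil-2$. Any ball $\mathsf B(u,\ell)$ has at least $2|S|$ vertices. Indeed, it is either all of $V$, or it contains $\lceil2|S|/\Delta\rceil$ disjoint neighborhoods spaced along a geodesic.

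Let $\phi$ be a uniform automorphism and $u'$ a uniform vertex of this ball. Then
$$\mathbb P\{\phi u\in S,\ \phi u'\notin S\}\ge|S|/(2p).$$
On this event, the image of a geodesic from $u$ to $u'$ leaves $S$. Each of its steps does so with probability $|\partial_ES|/(p\Delta)$. Hence $|\partial_ES|\ge\Delta|S|/(2\ell)$. Finally, $\ell\le1+6|S|/\Delta$. ∎

The next lemma uses sprinkling [14], repeated in rounds as in [15], and the sampling argument of [16]. Related results on giant components appear in [17, 18]. We need a local version that is uniform in $p$.

**Lemma 8.** *For every $\beta>1$ there is $c>0$ such that the following holds for each fixed $\ell$. In independent bond percolation with parameter $\beta/\Delta$, w.o.p. some cluster is $c$-dense at every vertex of $\mathsf B(o,\ell)$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $\beta_1=\beta-2\epsilon>1$. The percolation dominates the union of independent percolations $\zeta_1,\zeta_2,\zeta_3$ with parameters $\beta_1/\Delta$, $\epsilon/\Delta$ and $\epsilon/\Delta$.

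*Step 1: large clusters are jointly dense.* Let $K=\lfloor\Delta^{1/4}\rfloor$, and let $W$ be the union of the $\zeta_1$-clusters of size at least $K$. Draw $K$ independent uniform neighbors of a vertex $u$. Explore $\zeta_1$ from each in turn, using only unvisited vertices and stopping once $K$ vertices are reached.

At most $\sqrt\Delta$ vertices are visited in total. Given the past, the next starting point is therefore unvisited with probability $1-o(1)$. Until it stops, its exploration dominates a branching process with offspring law $\mathrm{Bin}(\lfloor\Delta-\sqrt\Delta\rfloor,\beta_1/\Delta)$. So each attempt reaches $K$ vertices with conditional probability at least $3c$, for some $c>0$.

W.o.p. at least $2cK$ of the draws thus lie in $W$. Given any $\zeta_1$ with $|W\cap\partial u|<c\Delta$, this has probability at most $e^{-2c^2K}$. Hence $W$ is $c$-dense at $u$ w.o.p. Call $u$ *defective* otherwise, and let $D$ be the number of defective vertices. Then $\mathbb ED/p$ is negligible.

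*Step 2: merging.* Condition on $\zeta_1$. Each non-defective $u\notin W$ chooses a uniform neighbor $\pi(u)\in W$. Partition $V$ by starting from the clusters that make up $W$, adding each such $u$ to the part of $\pi(u)$, and adding the remaining vertices to arbitrary parts. If $W$ is empty, use the single part $V$. Every part has at least $K$ vertices.

Let $R=\lceil\log^2\Delta\rceil+1$ and $\alpha=c\epsilon/(2R)$. Perform $R$ independent rounds. In each round, every vertex is *active* with probability $\alpha$ and every edge is *marked* with probability $\alpha/\Delta$, all independently. A marked edge with two active, non-defective endpoints merges their parts.

In addition to $\zeta_1$, open all marked edges, and open $(u,\pi(u))$ if $u$ is ever active. Vertices of $W$ in the same part are then connected by open edges.

The marked edges are dominated by $\zeta_3$. Each non-defective $u\notin W$ opens one uniform edge to $W$ with probability at most $c\epsilon/2\le1-e^{-c\epsilon}$. In $\zeta_2$, some edge from $u$ to $W$ is open with probability at least $1-e^{-c\epsilon}$. These edge sets are disjoint for different $u$, so the open edges $(u,\pi(u))$ are dominated by $\zeta_2$.

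Let $N_s$ be the number of parts after round $s$, replaced by $0$ if there is only one. If $N_s>0$, Lemma 7 gives $|\partial_ES|\ge\Delta K/14$ for every part $S$. At most $(\Delta+1)D$ parts contain or are adjacent to a defective vertex. For any other part, let $X$ count its boundary edges that are marked and have active endpoints in the next round. Then
$$\mathbb EX=\alpha^3|\partial_ES|/\Delta\ge\alpha^3K/14\to\infty,\qquad \operatorname{Var}X\le(1+2\alpha^2)\,\mathbb EX .$$
By Chebyshev's inequality, the part stays unmerged with probability at most $1/4$. Since $N_{s+1}$ is at most $N_s/2$ plus the number of unmerged parts,
$$\mathbb EN_{s+1}\le\tfrac34\,\mathbb EN_s+(\Delta+1)\,\mathbb ED .$$
Thus $\mathbb EN_{R-1}/p$ is negligible.

*Step 3: few edges join different parts.* In the last round, reveal the activities, and then reveal one at a time the marks of edges with two active, non-defective endpoints. Whenever such an edge joins two currently distinct parts, it merges them with probability $\alpha/\Delta$. There are at most $N_{R-1}$ merges. The expected number of these edges that join distinct final parts is therefore at most $(\Delta/\alpha)\mathbb EN_{R-1}$.

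To remove the activity requirement, condition on everything before the last round, and fix an edge $(i,j)$ with non-defective endpoints. Let $\mathcal A$ be the event that they end in different parts. Let $\mathcal U$ be the event that no edge at $i$ or $j$ is marked in the last round. Both events are decreasing and $\mathbb P(\mathcal U)\ge1/2$, so Harris' inequality gives $\mathbb P(\mathcal A\cap\mathcal U)\ge\mathbb P(\mathcal A)/2$. The event $\mathcal A\cap\mathcal U$ does not depend on the activities of $i$ and $j$. Hence
$$\mathbb P(\mathcal A,\ i\text{ and }j\text{ active})\ge\alpha^2\,\mathbb P(\mathcal A)/2 .$$
The expected number of edges joining distinct final parts is thus at most $2\Delta\alpha^{-3}\mathbb EN_{R-1}+\Delta\mathbb ED$, which is $p$ times a negligible quantity.

Consequently, for all but a negligible expected fraction of vertices $o$, the ball $\mathsf B(o,\ell+1)$ lies in one part and has no defective vertex. For such $o$, the vertices of $W$ in this ball lie in one cluster, which is $c$-dense throughout $\mathsf B(o,\ell)$. The event in the lemma is increasing, and its probability does not depend on $o$. This proves the claim. ∎

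*Proof of Lemma 5.* We raise the density from $c$ toward $m$ in finitely many steps. Fix $\beta'\in(1,\beta)$ and take $c<m$ from Lemma 8 for $\beta'$. The iterates of $y\mapsto\tanh\beta y$ from $c$ increase to $m$. So we can choose
$$c=\rho_0<\rho_1<\dots<\rho_q,\qquad \rho_q\ge\rho,\qquad \rho_s<\tanh(\beta\rho_{s-1}).$$

Let $T_1,\dots,T_q$ be random vertex sets, independent of one another and of $\omega$, each containing every vertex independently with probability $\Delta^{-1/2}$. Obtain $\omega_s$ from $\omega$ by deleting all edges that meet $T_{s+1}\cup\dots\cup T_q$. Thus $\omega_q=\omega$. We show by induction that w.o.p. some cluster of $\omega_s$ is $\rho_s$-dense throughout $\mathsf B(i,q+1-s)$.

For $s=0$, it suffices to show that $\omega_0$ dominates percolation with parameter $\beta'/\Delta$. Let $T=\bigcup_sT_s$. Fix an edge $e$, an endpoint $u$, and an event $\mathcal E$ specifying $\omega_0$ off $e$.

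If $\mathcal E$ specifies an open edge at $u$, then $u\notin T$. Otherwise let $\mathcal E'$ be the same specification restricted to edges not meeting $u$. Then $\mathbb P(\mathcal E,\,u\in T)\le q\Delta^{-1/2}\mathbb P(\mathcal E')$. Requiring all edges at $u$ to be closed in $\omega$ shows that $\mathbb P(\mathcal E)\ge e^{-2\theta\Delta}\mathbb P(\mathcal E')$. In both cases $\mathbb P(u\in T\mid\mathcal E)=o(1)$. Hence
$$\mathbb P(e\in\omega_0\mid\mathcal E)\ge(1-o(1))\tanh\theta\ge\beta'/\Delta,$$
which gives the domination.

For the induction step, condition on $T_s,\dots,T_q$ and on $\omega_{s-1}$. Let $\mathcal C$ be the cluster supplied by the induction hypothesis. It is disjoint from $T_s\cup\dots\cup T_q$. Fix $k\in\mathsf B(i,q+1-s)$. W.o.p. $k$ has $(1+o(1))\sqrt\Delta$ neighbors $u$ in $T_s\setminus\bigcup_{s'>s}T_{s'}$.

Each such $u$ has $d\ge\rho_{s-1}\Delta$ unrevealed edges to $\mathcal C$. Opening any nonempty subset of them reduces the number of clusters by at most one. Given all other edges, at least one of them is therefore open with probability at least
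$$\frac{(e^{2\theta d}-1)/2}{1+(e^{2\theta d}-1)/2}=\tanh\theta d .$$
Such an open edge belongs to $\omega_s$. Fix $\rho'$ strictly between $\rho_s$ and $\tanh(\beta\rho_{s-1})$. By Chernoff's bound, w.o.p. the cluster $\mathcal C'\supseteq\mathcal C$ of $\omega_s$ contains at least $\rho'\sqrt\Delta$ vertices of $T_s\cap\partial k$.

On the other hand, $T_s$ is independent of $\omega_s$, and at most $\Delta$ clusters of $\omega_s$ meet $\partial k$. By Chernoff's bound again, w.o.p. every cluster that is not $\rho_s$-dense at $k$ has fewer than $\rho'\sqrt\Delta$ vertices in $T_s\cap\partial k$. So $\mathcal C'$ is $\rho_s$-dense at $k$. A union bound over $k$ completes the induction. ∎

*Proof of Lemma 6.* We first bound the fields from above, following the approach to mean-field equations in [12]. Put $A=1+\theta\Delta$. By (1), for every integer $q\ge1$,
$$\mathbb EY_i^{2q}\le\Delta(2q-1)A\;\mathbb E(|Y_i|+2A)^{2q-2}.$$
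Induction gives $\mathbb EY_i^{2q}=O(\Delta^q)$, so $\theta|Y_i|\le\Delta^{-1/4}$ w.o.p.

Let $H_\ell$ be the maximum of $|h_k|$ over $k\in\mathsf B(i,\ell)$. Then $H_\ell\le\theta\Delta$, and by (3), for each fixed $\ell$, w.o.p.
$$H_\ell\le\theta\Delta\tanh H_{\ell+1}+\Delta^{-1/4}.$$
The iterates of $y\mapsto\beta\tanh y$ from $\beta$ decrease to $\beta m$. Hence, for every fixed $\eta'>0$,
$$|h_i|\le\beta m+\eta'\quad\text{w.o.p.}\tag{9}$$
This proves the lemma for $\beta\le1$, where $m=0$.

For $\beta>1$, Lemma 5 provides w.o.p. a cluster $\mathcal C$, chosen as a function of $\omega$, such that
$$a_k:=\theta|\mathcal C\cap\partial k|\ge\beta m-\eta'\qquad\text{for }k=i,j.$$
Let $s$ be its sign, and write $h_k=sa_k+y_k$. Reversing $s$ preserves the joint law of clusters and spins. Applying (9) to both configurations gives $a_k+|y_k|\le\beta m+\eta'$ w.o.p. Thus $|y_k|\le2\eta'$ and $|h_k-s\beta m|\le3\eta'$ for $k=i,j$. Take $\eta'=\eta/3$. ∎
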